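# How Much Memory Does Sample-Fair Continual Learning Need? Optimal Outage Rates in a Dynamic Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based continual learning keeps a resource allocation model useful under changing channel statistics by retraining it on a few stored samples. Sun, Pu, Fu, Chang and Hong proposed storing the samples on which the model performs worst. They asked what can be proved about their stage-wise and global problems, and about generalization.

We answer these questions for their minimax formulation. The environment may switch arbitrarily, without announcing boundaries, among distributions of density at most $\kappa$ relative to an unknown reference. An *outage* is a sample on which the deployed model does worse than the global minimax value. Suppose every minimax solution is determined by $d$ samples. With any fixed memory, keeping the hardest samples causes $\Theta(T^{1-2^{-d}})$ outages in $T$ steps in the worst case. We then determine the best rate over all replay rules that store $M\ge\operatorname{polylog}T$ samples and deploy one model at a time. For fixed $d$ and up to logarithms, it is

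$$\min\Big\{T,\ \sqrt{\kappa T}+(\kappa T)^{\frac d{d+1}}M^{-\frac{d-1}{d+1}}\Big\}.$$

Finally, if performance can be evaluated before acting, as the sum-rate can, then $O(\log T)$ models and polylogarithmic memory attain the unlimited-memory rate $\sqrt{\kappa T}$, up to a logarithmic factor.

## 1. Introduction

A learned power control or beamforming model must follow changing channel statistics, and it must remain accurate when earlier conditions return. Retraining on the whole history requires storage that grows with time. Memory-based continual learning (CL) retrains on a small buffer instead, so its central design question is which samples to keep.

**Sample fairness.** Sun et al. [1] proposed a bilevel formulation that gives priority to poorly served samples. When the training and selection losses coincide, it becomes the global minimax problem

$$v^*=\min_{\theta\in\Theta}\ \max_{1\le t\le T}u(\theta,z_t).\tag{1}$$

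Their method solves the corresponding problem on the memory and the new data, then retains the $M$ samples of largest loss. Their convergence theory concerns a single stage. It does not relate the sequence of stages to (1), or describe performance on future samples.

**Contributions.** We count the samples on which the deployed model has loss above $v^*$. This count charges both slow adaptation and the forgetting of conditions that later recur. For fixed $d$ and $\kappa$, the results are as follows.

| Replay rule | Stored samples | Worst-case expected outages |
|---|---|---|
| Hardest samples (Theorem 1) | any fixed $M\ge d$ | $\Theta(T^{1-2^{-d}})$ |
| Optimal rule with one model (Theorem 2) | $M\ge\operatorname{polylog}T$ | $\tilde\Theta\big(\sqrt T+T^{\frac d{d+1}}M^{-\frac{d-1}{d+1}}\big)$ |
| Best of $O(\log T)$ models (Theorem 3) | $O(d^2\log^3T)$ | $\tilde\Theta(\sqrt T)$ |

With small memory, an average outage rate $\epsilon$ therefore takes about $\epsilon^{-2^d}$, $\epsilon^{-(d+1)}$ and $\epsilon^{-2}$ samples, respectively. The main result is Theorem 2. It gives a new selection rule and a matching lower bound against every selection rule.

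## 2. Literature Review

### 2.1 Continual Learning

Reservoir and diversity-based buffers [2], [3] need no task boundaries. Recent analyses of replay treat an unlimited buffer [4] or a uniformly sampled one [5].

The closest memory bounds are those of Chen, Papadimitriou and Peng [6]. In the PAC setting, they show that one pass requires memory linear in the number of tasks, and that multiple passes help improper learners far more than proper ones. Our separation between one model and several is in the same spirit. Here, however, the environment decides what recurs, and the learner pays for errors throughout the run.

### 2.2 Smoothed Online Learning

Our environment is the smoothed adversary of [7], [8]. For an unknown reference measure, rates of order $\sqrt T$ were established by Block, Rakhlin and Shetty [9] and Blanchard [10], with further progress on oracle efficiency in [11]. These works do not restrict memory. The $\sqrt{\kappa T}$ term in our lower bound is their threshold phenomenon. To our knowledge, the dependence on memory is new.

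### 2.3 Related Methods

Solutions determined by few constraints underlie LP-type and scenario optimization [12], [13]. For stationary data, keeping only those constraints gives the pivoting process of [14], [15].

Several of our tools have earlier origins:

- Lemma 1 is a Poisson form of the sampling argument in [16].
- Lemma 2 adapts sample compression [17] and plays the role of the norm comparison in [9].
- Thresholding a cumulative density is the burn-in argument of [18].
- The lower-bound instances are nested in the manner of Klee and Minty [19].
- Algorithm 2 combines dyadic blocks [20], also used in [10], with the selection of networks by sum-rate [21].

## 3. The Episodic Wireless Environment

### 3.1 A Motivating Example

In power control, a sample $z$ is a channel realization, possibly with a reference allocation. The loss $u(\theta,z)$ may be the negative sum-rate of the model's allocation, or its squared distance from the reference.

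Suppose traffic alternates among $\kappa$ patterns and their mixtures. Every episode then has density at most $\kappa$ relative to the average pattern, whatever the number, order and lengths of the episodes. We assume only this density bound.

### 3.2 Formulation

Let $\Theta\subset\mathbb R^p$ be compact, and let $u$ be continuous in $\theta$ and measurable on a standard Borel sample space $\mathcal Z$. Let $\mathcal H_t$ be the history through step $t$, including the learner's random choices. Throughout, $2\le\kappa\le T$.

**Assumption 1 (Bounded shift).** There is a probability measure $\mu$, unknown to the learner, such that the law $\mu_t$ of $z_t$ given $\mathcal H_{t-1}$ satisfies $\mu_t\le\kappa\mu$.

For a finite collection $G$ of samples, let $x(G)=(v(G),\theta(G))$ be the lexicographically least pair $(v,\theta)$ with $u(\theta,z)\le v$ for all $z\in G$. We put $v(\emptyset)=-\infty$ and write $\preceq$ for lexicographic order. The *violators* of $x=(v,\theta)$ form the set $V(x)=\{z:u(\theta,z)>v\}$. By definition,

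$$x(G)\preceq x(G\cup G'),\quad\text{with equality iff } G'\cap V(x(G))=\emptyset.\tag{2}$$

**Assumption 2 (Certificates).** Every finite $G$ contains a subcollection $B$ with $|B|\le d$ and $x(B)=x(G)$.

**Remark 1 (Convex losses).** If $\Theta$ and the losses are convex, Assumption 2 holds with $d=p+1$; see Appendix E. An example is the squared error of a trainable linear output layer. Our upper bounds make no other use of convexity.

A *replay learner with memory $M$* holds at most $M$ past samples between steps. Before step $t$, it deploys $\theta_t=\theta(G)$ for some subcollection $G$ of its memory. Its choices of what to retain and what to train on are otherwise arbitrary. Its number of *outages* is

$$N=\#\{t\le T:u(\theta_t,z_t)>v^*\}.$$

Since $v(G)\le v^*$, every outage is a violation of the deployed solution. All our upper bounds count violations.

## 4. Optimal Replay for Learning Wireless Resource

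### 4.1 Memory-based CL with the Hardest Samples

Call a learner *eager* if it deploys $x(\mathcal M_{t-1})$ at step $t$ and then chooses $\mathcal M_t\subseteq\mathcal M_{t-1}\cup\{z_t\}$ so that

$$x(\mathcal M_t)=x(\mathcal M_{t-1}\cup\{z_t\}).$$

For convex problems and $M\ge d$, the minimax Top-$M$ rule of [1] is eager, provided ties are broken in favor of a certificate (Appendix E). Here each stage is solved exactly and batches have size one.

**Theorem 1.** Fix $d$ and $M\ge d$.

(a) Under Assumptions 1 and 2, every eager learner has $\mathbb EN=O_{d,M}\big((\kappa T)^{1-2^{-d}}\big)$.

(b) For every large $T$, there are a convex problem and a fixed sequence of episodes, satisfying these assumptions with $\kappa=2$, on which every eager learner has $\mathbb EN=\Omega_{d,M}(T^{1-2^{-d}})$.

*Proof.* See Appendices B and C. ∎

A fixed memory of hardest samples thus drives the outage rate to zero, but slowly. One rare sample can change the solution so that the other stored samples become irrelevant, and an eager learner must always accept that change.

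### 4.2 The Proposed Approach

Our rule gives up a stored sample only after many trials, each with a different companion sample, have displaced it. Spare memory holds an *archive* $P$ of randomly chosen past training sets.

Let $H=\lfloor\log_2T\rfloor+1$ and $k_0=\lceil Cd\log T\rceil$, where $C$ is a large absolute constant. Put $k_{i+1}=2dHk_i$ for $0\le i\le d$.

A *state* $(F,\mathcal T)$ consists of a tuple $F$ of $i\le d$ labels and a rooted tree $\mathcal T$ of depth $d-i$. The successive branching numbers of the tree are $k_{i+1},\dots,k_d$, and each non-root node has a label. A label is a sample or a *blank*, which imposes no constraint. Define

$$\operatorname{val}(F,\mathcal T)=\min_Y\ x(P\cup F\cup Y),$$

where $Y$ ranges over the label sequences of root-to-leaf paths. We write $F+y$ for appending $y$, and $F-f$ for deleting position $f$.

**Algorithm 1 (Confirmed replay).** The parameters are $L$, $m$ and $q$.

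*Procedure* $\mathrm{Climb}(F,\mathcal T)$ *when $|F|=d$:*

1. Deploy $x(P\cup F)$. Count violations in consecutive windows of $L$ steps, and stop as soon as one window contains $k_{d+1}$ of them. This completes one *burst*.
2. For each of these violators $z$, choose a position $f$ with $x(P\cup(F-f+z))=x(P\cup(F+z))$.
3. Return a position shared by $k_d$ violators, together with the depth-one tree labelled by them.

*When $|F|=i<d$, repeat the following stage:*

4. For every child $y$ of the root, with subtree $\mathcal T_y$, start $\mathrm{Climb}(F+y,\mathcal T_y)$. Advance the unfinished calls cyclically, one burst at a time.
5. If a call returns $(f_y,\mathcal T'_y)$ after $w_y$ bursts, give it the *class* $(f_y,\lfloor\log_2w_y\rfloor)$ and the *score* $\operatorname{val}(F+y-f_y,\mathcal T'_y)$. Stop all calls once some class has $2k_i$ members. Let $f$ be the position of that class.
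6. If $f=i+1$, replace $\mathcal T$ by $\mathcal T'_y$ for the highest-scoring member $y$.
7. Otherwise, return $f$ and a new tree. The children of its root are the $k_i$ highest-scoring members $y$, with $\mathcal T'_y$ rooted at $y$.

*Main loop:*

8. A *round* starts with $P=\emptyset$. A *period* is a run of Climb from the empty tuple and the all-blank tree.
9. After each burst, with probability $q$, add the samples of the tuple just deployed to $P$ and start a new period. Call this a *snapshot*. After $m$ snapshots, start a new round.

Step 2 is possible because every certificate of $P\cup(F+z)$ contains $z$, and hence omits a position of $F$. Step 3 is possible by pigeonhole. Step 5 has at most $dH$ classes, so it stops by the time all calls finish. By induction, every stage strictly increases the value, and every returned state $(F-f,\mathcal T')$ has larger value than the input.

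### 4.3 Analysis and Optimality

We measure progress by comparing the current solution with the solution on an independent sample. That sample is used only in the analysis.

**Lemma 1.** Let Assumption 2 hold. Fix a finite $P$, a measurable $U\subseteq\mathcal Z$ and $n>0$. Let $R$ be a Poisson process with intensity $n\mu|_U$, and let $\nu_F$ be the law of $x(P\cup F\cup R)$. Then, for $x=x(P\cup F)$ and every measurable $I$,

$$\nu_F(\{x\})\ge e^{-n\mu(U\cap V(x))},\qquad \int_U\big(\nu_{F+y}(I)-\nu_F(I)\big)_+\,d\mu(y)\le\frac dn\,\nu_F(I).$$

The second lemma says that a set avoided by all snapshots was unlikely to be hit by them.

**Lemma 2.** Let Assumption 1 hold, and let $\tau_0\le\tau_1\le\dots\le T$ be stopping times. Let $S_l$ be a collection of at most $s$ samples determined at time $\tau_l$, and put $\alpha_l(V)=\mathbb E[\,|S_l\cap V|\mid\mathcal H_{\tau_{l-1}}]$. Fix a measurable family of sets $V(y_1,\dots,y_r)\subseteq\mathcal Z$ with $r\le d$.

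With probability at least $1-\eta$, the following holds for all $l$ and all $t_1<\dots<t_r$. If $V=V(z_{t_1},\dots,z_{t_r})$ avoids $S_1,\dots,S_l$, then

$$\sum_{j\le l}\alpha_j(V)\le\lambda(s,\eta):=s\Big[d+(d+1)\ln\frac{(d+1)(\kappa(T+1))^d}{\eta}\Big].$$

Both lemmas are proved in Appendix F.

**Theorem 2 (Memory–outage tradeoff).** Fix $d$, and let

$$\Phi=\min\Big\{T,\ \sqrt{\kappa T}+(\kappa T)^{\frac d{d+1}}M^{-\frac{d-1}{d+1}}\Big\}.$$

(a) There is $M_0=O_d((\log T)^{d(d+3)})$ such that, for $M\ge M_0$, Algorithm 1 with parameters depending only on $d,\kappa,T,M$ uses memory $M$. Under Assumptions 1 and 2, it has $\mathbb EN\le C_d(\log T)^{C_d}\,\Phi$.

(b) For every $M\ge1$, there are a convex problem with at most $d$ parameters and a fixed sequence of episodes, satisfying both assumptions, on which every replay learner with memory $M$ has $\mathbb EN\ge c_d\Phi$, where $c_d>0$.

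*Proof.* See Appendices A and C. ∎

**Remark 2 (Scope of the lower bound).** Part (b) holds even if the learner knows the episode boundaries and distributions. Each outage it counts exceeds $v^*$ by at least one. It also holds if the learner trains on the average loss, or on the softmax-weighted loss of [1] with equal training and selection losses.

### 4.4 Selecting Among Several Models

The sum-rate of an allocation can be computed from the channel before transmission. A base station can therefore run several models and use the best output. An outage then means that every model has loss above $v^*$.

**Algorithm 2.** The parameters are $L$ and $k$.

1. Divide time into segments of $L$ steps. A *block* is a dyadic interval of segments.
2. Deploy one solution $x_B$ for each maximal completed block $B$. Call $z_t$ a *miss* if it belongs to $W_t=\bigcap_BV(x_B)$. In the first segment, deploy $x(\emptyset)$ and put $W_t=\mathcal Z$.
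3. Each open block gives independent uniform $[0,1]$ priorities to its misses and stores the $k$ of smallest priority. When it ends, compute $x_B$ from these samples and release them.

**Theorem 3.** Let Assumption 1 hold. Suppose that either Assumption 2 holds, in which case put $D^*=d^2\log T$, or $|\Theta|\le2^D$, in which case put $D^*=D+\log T$. With suitable parameters, Algorithm 2 stores $O(D^*\log^2T)$ samples and $O(\log T)$ models, and

$$\mathbb EN=O\big(\sqrt{D^*\kappa T}\big).$$

In the worst case, $\Omega(\sqrt{\kappa T})$ outages are necessary, even with unlimited memory and any number of models trained on past samples.

*Proof.* See Appendices C and D. ∎

The second alternative covers any nonconvex network whose weights occupy $D$ bits.

## 5. Conclusion and Future Works

For fixed certificate size, we have determined the cost of limited memory in boundary-free minimax replay, up to logarithmic factors. Keeping the hardest samples gives a vanishing outage rate, but polylogarithmic memory permits a strictly better exponent for every $d\ge2$. Selection by system performance removes the polynomial cost of limited memory altogether.

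The results assume exact training. The logarithmic factors in Theorem 2 grow quickly with $d$, and the lower bounds use synthetic losses. Several questions remain:

- Can Theorem 2 be attained with overhead polynomial in $d$?
- What are the rates when the training and selection losses differ?
- How much do they improve when only a bounded number of episode distributions occur?

## Appendix A. Proof of Theorem 2(a)

Successive conditioning in Assumption 1 gives the following bound. If $t_1<\dots<t_r$ and the function $\varphi\ge0$ is determined by $\mathcal H_{t_1-1}$, then

$$\mathbb E[\varphi(z_{t_1},\dots,z_{t_r})\mid\mathcal H_{t_1-1}]\le\kappa^r\int\varphi\,d\mu^r.\tag{3}$$

**Parameters and memory.** Let $A_d=1$, $A_i=2k_{i+1}A_{i+1}$ and $A=A_0$. Put

$$m=\min\{\lfloor M/(2d)\rfloor,\lfloor\sqrt{\kappa T}\rfloor\},\qquad \lambda=\lambda\big(d,\tfrac1{2T}\big)+d,\qquad n=\frac m{8A\lambda},$$

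$$L^*=\frac m\kappa\Big(\frac{\kappa T}{m^2}\Big)^{\frac1{d+1}},\quad L=\lceil L^*\rceil,\quad\Gamma=1+\frac{d\kappa L}n,\quad\Psi=3(d+1)A\Gamma^d,\quad q=\frac1{8\Psi}.$$

At most $A$ calls are stored at any time, each with a tree of at most $A$ labels. The current window needs $k_{d+1}$ samples, and the archive needs at most $M/2$. Thus $M_0=2(A^2+k_{d+1})$ suffices. It has the stated order because $k_i=O_d(\log^{i+1}T)$.

In Steps 1–3, we condition on the start of a round.

**Step 1: the region protected by the archive.** Let $S_l$ be the snapshot ending period $l$, or the empty set if time runs out first. Define $\alpha_l$ as in Lemma 2. The samples of $S_l$ arrive during period $l$, so $\alpha_l$ has a density $a_l$ relative to $\mu$. The set

$$U_l=\{z:a_1(z)+\dots+a_l(z)\ge\lambda n\}$$

is determined at the start of period $l$.

Call a burst in this period *foreign* if its deployed tuple contains a sample outside $U_l$. We have

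$$\sum_l\alpha_l(\mathcal Z\setminus U_l)=\int\sum_l a_l\,\mathbf 1\{a_1+\dots+a_l<\lambda n\}\,d\mu\le\lambda n.$$

Each foreign burst produces a snapshot with probability $q$. Therefore

$$\mathbb E[\text{foreign bursts in the round}]\le\frac{\lambda n}q=\frac m{8Aq}.\tag{4}$$

Every solution $x$ deployed in period $l$ is determined by $d$ samples of the round, and $V(x)$ avoids $S_1,\dots,S_{l-1}$. Also $\alpha_l(\mathcal Z)\le d$. By Lemma 2, with probability at least $1-1/(2T)$, all deployed solutions satisfy

$$n\mu(U_l\cap V(x))\le\frac1\lambda\sum_{j\le l}\alpha_j(V(x))\le1.\tag{5}$$

**Step 2: few siblings are exceptional.** Condition on the start of period $l$, and use Lemma 1 with its archive $P$ and $U=U_l$. Let $F,B,B'$ be tuples of at most $d$ subsequent samples or blanks, and put $I=[x(P\cup B),x(P\cup B'))$. By Lemma 1 and Markov's inequality, the set

$$E=\{y\in U:\nu_{F+y}(I)>\Gamma\nu_F(I)\}$$

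satisfies $\mu(E)\le d/(n(\Gamma-1))=1/(\kappa L)$. If $\nu_F(I)=0$, the lemma gives $\mu(E)=0$.

Suppose some $L$ consecutive steps contain $k_0$ samples in some such $E$. At least $k=k_0-3d$ of them arrive at times not used in $F,B,B'$. By (3) and a union bound over arrival times, the probability of this is at most

$$(T+1)^{3d}\,T\binom Lk\kappa^{3d+k}(\kappa L)^{-k}\le\frac{T(\kappa(T+1))^{3d}}{k!}\le\frac1{2T^2}.$$

There are at most $T$ periods. Hence, with probability at least $1-1/T$, inequality (5) holds and no such window occurs in any period. Call this event $\mathcal E$.

**Step 3: work implies progress.** Assume $\mathcal E$ and fix a period. Consider a completed call with $|F|=i$, or a completed stage of any such call. Suppose it raises the value from $x$ to $x'$ using $w$ bursts, of which $b$ are foreign. We claim

$$w\le A_i\big(b+e\,\Gamma^{d-i}\nu_F([x,x'))\big).\tag{6}$$

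We use downward induction on $i$. If $i=d$, then $w=1$, and Lemma 1 with (5) gives $\nu_F(\{x\})\ge1/e$.

Let $i<d$. The stages of a call traverse disjoint consecutive intervals, so it suffices to treat one stage. The cyclic schedule and the definition of a class give

$$w\le2k_{i+1}w_y\quad\text{for every member }y\text{ of the winning class}.\tag{7}$$

Take the $k_0$ lowest-scoring members. Each of their calls starts at a value at least $x$ and ends at a value at most $x'$.

If one of them is a sample outside $U$, all its bursts are foreign, and (7) gives $w\le A_ib$.

Otherwise, one of them satisfies

$$\nu_{F+y}([x,x'))\le\Gamma\nu_F([x,x')).\tag{8}$$

Indeed, the algorithm preserves the property that siblings are either all blank or distinct arrivals from one window. For blanks, (8) is immediate. For samples it follows from Step 2, since $x$ and $x'$ are each determined by $P$ and $d$ labels. Apply the induction hypothesis to this member's call, and then use (7) and (8). This proves (6).

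Next, every call with $|F|=i$, finished or not, satisfies

$$w\le A_i\big(b+e(d-i+1)\Gamma^{d-i}\big).\tag{9}$$

This also follows by downward induction. The completed stages satisfy (6) with total $\nu_F$-mass at most one. An unfinished stage consists of $k_{i+1}$ calls, each satisfying (9) at level $i+1$.

**Step 4: summation.** Apply (9) to the root calls of the at most $m$ periods in a round. Outside $\mathcal E$ there are at most $T$ bursts. With (4), the expected number of bursts in the round is at most

$$\frac m{8q}+me(d+1)A\Gamma^d+1\le\frac m{8q}+m\Psi=\frac m{4q}.$$

The expected number of snapshots is thus at most $m/4$, so the round is completed with probability at most $1/4$. Summing over rounds, the expected total number of bursts is at most $m/(3q)\le3m\Psi$.

Each window contains at most $k_{d+1}$ violations. Every window except the last either has length $L$ or completes a burst. Hence

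$$\mathbb EN\le k_{d+1}(T/L+1+3m\Psi).$$

If $L^*\ge1$, then $\Gamma=\tilde O_d((\kappa T/m^2)^{1/(d+1)})$. The bound is then $\tilde O_d(T/L^*)$, where

$$T/L^*=m(\kappa T/m^2)^{\frac d{d+1}}=O_d\Big(\sqrt{\kappa T}+(\kappa T)^{\frac d{d+1}}M^{-\frac{d-1}{d+1}}\Big).$$

If $L^*<1$, then $N\le T<T/L^*$. Combining either case with $N\le T$ proves the result. ∎

## Appendix B. Proof of Theorem 1(a)

Use Lemma 1 with $P=\emptyset$, $U=\mathcal Z$ and $n=1$. Distinguish samples by their arrival times. Put $G_t=\mathcal M_{t-1}\cup\{z_t\}$, $x_t=x(G_t)$ and $x_0=x(\emptyset)$. The sequence $x_t$ is nondecreasing, so the intervals $I_t=(x_{t-1},x_t]$ are disjoint. Define

$$Y_j=\sum_t\ \sum_{F\subseteq G_t,\ |F|=j}\nu_F(I_t).$$

Then $Y_0\le1$. If step $t$ is a violation, a certificate $F$ of $G_t$ is nonempty and has $\nu_F(I_t)\ge1/e$. Thus $N\le e\sum_{j=1}^dY_j$.

Fix $\delta>0$. Write each set counted in $Y_{j+1}$ as $F+z_t$, where $z_t$ is its newest sample and $F\subseteq\mathcal M_{t-1}$. This set is contained in $G_s$ during an interval of times $t\le s\le t'$. Its total contribution is $\nu_{F+z_t}(J)$, where $J=(x_{t-1},x_{t'}]$.

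The set

$$I^*=\{x\succ x_{t-1}:\nu_F((x_{t-1},x])\le\delta\}$$

is determined before $z_t$ arrives. It has $\nu_F(I^*)\le\delta$, because every subset of a lexicographically ordered Euclidean space has a countable cofinal subset. Either $J\subseteq I^*$ or $\nu_F(J)>\delta$. Consequently,

$$\nu_{F+z_t}(J)\le\nu_{F+z_t}(I^*)+\nu_F(J)/\delta.$$

By Lemma 1, the first term has conditional expectation at most $\kappa(d+1)\delta$. The quantities $\nu_F(J)$ sum to at most $(M+1)Y_j$. Therefore

$$\mathbb EY_{j+1}\le(d+1)M^j\kappa T\delta+\frac{M+1}\delta\,\mathbb EY_j.$$

Choosing $\delta=(\kappa T)^{-2^{-j-1}}$ gives $\mathbb EY_j=O_{d,M}((\kappa T)^{1-2^{-j}})$ by induction. ∎

## Appendix C. Proofs of the Lower Bounds

The parameters in this appendix are independent of those in Appendix A.

### C.1 A Nested Convex Problem

Fix positive integers $m,g_1,\dots,g_d$ with $m\mid g_1$. Starting from $X_0=\{1\}$ and $\epsilon_0=1$, define

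$$\epsilon_j=\frac{\epsilon_{j-1}^2}{2g_j},\qquad X_j=\{a^2+r\epsilon_j:a\in X_{j-1},\ r=0,\dots,g_j\}.$$

By induction, the points of $X_j$ are at least $\epsilon_j$ apart, and their order is the lexicographic order of their digit sequences $(r_1,\dots,r_j)$.

Color the points of $X_j$ whose digits are all positive with colors $1,\dots,m$, cyclically in increasing order. Give the point of $X_0$ color 1. Put $\beta=\max X_d$, $\theta_0=1$ and

$$\Theta=\{\theta\in\mathbb R^d:\theta_{j-1}^2\le\theta_j\le\beta\text{ for all }j\}.$$

There is a *neutral* sample with loss $\theta_d$. Every other sample $z=(j,c,r)$ has a level $j$, a color $c$ occurring in $X_{j-1}$, and a rank $1\le r\le g_j$. Its loss is

$$u(\theta,z)=\theta_d+\Lambda\big(f_z(\theta_{j-1})-\theta_j\big)_+,\qquad f_z(t)=r\epsilon_j+\max_{a\in X_{j-1}\text{ of color }c}(2at-a^2),$$

where $\Lambda>Td(2\beta)^d+(\beta+1)/\epsilon_d$. The domain and all losses are convex.

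Note that $2at-a^2=t^2-(t-a)^2$. For $t\in X_{j-1}$, we thus have $f_z(t)=t^2+r\epsilon_j$ if $t$ has color $c$, and $f_z(t)<t^2$ otherwise.

For a training set $G$, define $\theta^*$ recursively by

$$\theta_j^*=(\theta_{j-1}^*)^2+\rho_j\epsilon_j.\tag{10}$$

Here $\rho_j$ is the largest rank of a level-$j$ sample in $G$ with the color of $\theta^*_{j-1}$, and $\rho_j=0$ if there is none. All losses on $G$ equal $\theta_d^*$ at $\theta^*$.

We claim $\theta(G)=\theta^*$. Let $\phi_j$ be the maximum of $t^2$ and the level-$j$ functions $f_z$ with $z\in G$. It is strictly increasing and $2\beta$-Lipschitz on $[1,\beta]$. Given $\theta\in\Theta$, let $\Delta$ be the largest positive part appearing in the losses on $G$. Then $\theta_j\ge\phi_j(\theta_{j-1})-\Delta$ for all $j$, so

$$\theta_d\ge\theta_d^*-d(2\beta)^d\Delta.$$

If $\Delta>0$, the maximum loss therefore exceeds $\theta_d^*$. If $\Delta=0$, then $\theta_d\ge\theta_d^*$, with equality only at $\theta^*$. This proves the claim.

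One sample per level is a certificate, and any one sample suffices when all $\rho_j$ vanish. Hence Assumption 2 holds.

The factor $T$ in $\Lambda$ makes the same argument valid for the average loss on at most $T$ samples. It then applies to every objective between the average and the maximum, including the softmax-weighted average.

Call $s_j=(j,\text{color of }a_{j-1},r_j)$ the *current samples* of an index $(r_1,\dots,r_d)$ with positive digits, where $a_j\in X_j$ has digits $r_1,\dots,r_j$. If a trained model has $\theta_{j-1}=a_{j-1}$ and $\theta_j<a_j$, its loss on $s_j$ exceeds $\beta+1\ge v^*+1$.

### C.2 Most Episodes Are Unprepared

In both schedules below, episodes are indexed by sequences of positive digits and occur in lexicographic order. For $j\ge2$, a *$j$-block* consists of the episodes whose indices strictly extend a fixed $(r_1,\dots,r_{j-1})$. Its color is that of $a_{j-1}$. Level-$j$ samples of a given color will occur only in $j$-blocks of that color.

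Call a $j$-block *prepared* if the memory at its start contains a level-$j$ sample of its color. Take $m=2dM$. In a cycle of $m$ consecutive $j$-blocks, each prepared block requires a different sample that was already stored when the cycle began. At most a $1/(2d)$ fraction of the $j$-blocks are therefore prepared.

In every execution, at least half of the full indices $(r_1,\dots,r_d)$ thus belong to no prepared block. Call these indices *unprepared*.

### C.3 Proof of Theorem 2(b)

Take $g_1=mg$ and $g_2=\dots=g_d=g$, so that each level has $n=mg$ samples. Let $\mu$ give mass $1/2$ to the neutral sample and $1/(2dn)$ to every other sample.

Use one episode of length $\lceil2n/\kappa\rceil$ for each full index. In that episode, each current sample has probability $\min\{\kappa/(2dn),1/d\}$, and the remaining probability is neutral. Assumption 1 holds.

Whether an episode is unprepared is determined at its start. Consider such an episode until its first non-neutral arrival. The memory contains no sample with the level and color of $s_j$ and a larger rank, for any $j$. It also does not contain $s_d$.

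By (10), every deployable model therefore has a first coordinate $j$ with $\theta_j\ne a_j$, and there $\theta_j<a_j$. It suffers an outage on $s_j$.

A non-neutral sample arrives with probability at least $1/2$. Given the past, the first one is uniform on $s_1,\dots,s_d$. Hence $\mathbb EN\ge mg^d/(4d)$.

The schedule fits into $T$ steps, padded with neutral samples, if

$$g=\Big\lfloor\min\Big\{\Big(\frac{\kappa T}{4m^2}\Big)^{\frac1{d+1}},\Big(\frac T{2m}\Big)^{\frac1d}\Big\}\Big\rfloor.$$

When $g\ge1$, this gives $\mathbb EN\ge c_d\min\{T,(\kappa T)^{d/(d+1)}M^{-(d-1)/(d+1)}\}$.

With a single level, no preparation argument is needed. Taking $m=1$ and $g=\lfloor\sqrt{\kappa T}/2\rfloor$ gives $\Omega(\sqrt{\kappa T})$ for any memory. In that instance, all models trained on past samples fail on each new rank. This also proves the lower bound in Theorem 3.

Finally, if the first construction has $g=0$, then $2dM>\sqrt{\kappa T}/2$ and $\Phi=O_d(\sqrt{\kappa T})$. One of the two instances therefore always gives $c_d\Phi$. ∎

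### C.4 Proof of Theorem 1(b)

Let $n_j\le mg_j$ be the number of level-$j$ samples. Give each of them reference mass $1/(2dn_j)$, and give the neutral sample mass $1/2$.

Use one episode for every prefix $(r_1,\dots,r_j)$ with $1\le j\le d$, in depth-first order. It lasts $2d^2n_j$ steps, produces $s_j$ with probability $1/(dn_j)$ at each step, and is otherwise neutral. Thus $\kappa=2$, and $s_j$ fails to appear with probability at most $e^{-2d}$.

Since $de^{-2d}<1/4$, in expectation at least a quarter of the full indices are unprepared and have all $d$ current samples appear in their respective episodes. Fix such an index.

We claim that $\theta_j=a_j$ from the arrival of $s_j$ in its episode until the end of the episode $(r_1,\dots,r_d)$. Suppose this holds for $j-1$. Unpreparedness and (10) give $\theta_j\le a_j$ throughout that interval. Equality holds when $s_j$ arrives, because an eager learner trains on it. Afterwards $\theta_d$ cannot decrease, so its digit sequence cannot decrease lexicographically. This proves the claim.

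Just before $s_d$ first arrives in its episode, we consequently have $\theta_{d-1}=a_{d-1}$ and $\theta_d<a_d$. That arrival is an outage. Hence $\mathbb EN\ge g_1\cdots g_d/4$.

Choose $g_1=mh^{2^{d-1}}$ and $g_j=h^{2^{d-j}}$ for $j\ge2$. The schedule has length

$$O_{d,M}\Big(\sum_j(g_1\cdots g_j)\,g_j\Big)=O_{d,M}(h^{2^d}),$$

whereas $g_1\cdots g_d=mh^{2^d-1}$. Take the largest integer $h$ for which the schedule fits into $T$ steps. ∎

## Appendix D. Proof of Theorem 3

Put $\eta=1/(4T^3)$. Under Assumption 2, let $\lambda=\lambda(1,\eta)$.

If instead $|\Theta|\le2^D$, each relevant violator set is either $\mathcal Z$ or $\{z:u(\theta,z)>u(\theta,y)\}$ for some $\theta$ and one observed sample $y$. In that case, apply Lemma 2 with $d=1$ and failure probability $\eta2^{-D}$ for each $\theta$, and let $\lambda$ be the resulting bound.

In both cases $\lambda=O(D^*)$. Choose $k=\lceil4H\lambda\rceil$ and $L=\lceil\sqrt{\lambda T/\kappa}\rceil$. Only blocks ending by time $T$ need be maintained. At most $H$ of them are open, and at most $H$ are maximal and completed, which gives the storage bound.

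Let $N'\ge N$ be the number of misses, and let $N_B$ be the number in block $B$. For every $B$ and $j\le T$, put $q_j=\min\{1,k/(2j)\}$. We require two events:

- At most $k$ of the block's first $j$ priorities are below $q_j$. By Chernoff's bound, this fails with probability at most $e^{-k/6}\le\eta$.
- The conclusion of Lemma 2 holds for the single steps of $B$, where a step outputs $z_t$ if it is a miss of priority below $q_j$. For this choice, $\alpha_t(V)=q_j\mu_t(W_t\cap V)$.

All these events hold with probability at least $1-1/T$. Take $j=\max\{1,N_B\}$. Then $x_B$ was trained on every miss of priority below $q_j$, so

$$\sum_{t\in B}\mu_t(W_t\cap V(x_B))\le\lambda/q_j\le\lambda(1+2N_B/k).$$

There are at most $2T/L$ completed blocks, and each miss belongs to at most $H$ of them. Therefore

$$\mathbb E\sum_B\sum_{t\in B}\mu_t(W_t\cap V(x_B))\le\frac{2\lambda T}L+\frac{\mathbb EN'}2+1.\tag{11}$$

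Fix $z$, and consider the times $t$ with $z\in W_t$. Call such a time *lost* if $z\in V(x_B)$ for some completed block $B$ containing $t$.

Suppose $t$ is not lost. In every later segment, some deployed solution comes from a block containing $t$, and $z$ does not violate it. Hence the times that are not lost lie in a single segment. Their contribution to

$$\sum_t\frac{d\mu_t}{d\mu}(z)\,\mathbf 1\{z\in W_t\}$$

is at most $\kappa L$.

Integrate over $z$, take expectations, and bound the lost times by (11). This gives

$$\mathbb EN'\le\kappa L+\frac{2\lambda T}L+\frac{\mathbb EN'}2+1.$$

Thus $\mathbb EN'=O(\sqrt{\lambda\kappa T})$. ∎

## Appendix E. Verify Assumptions

Let $\Theta$ and the losses be convex, and let $x=x(G)$ for a nonempty $G$. Consider the convex sets $\{(v,\theta):u(\theta,z)\le v\}$ for $z\in G$, together with the convex set $\{x':x'\prec x\}$, all inside $\mathbb R\times\Theta$. Their intersection is empty.

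By Helly's theorem in $\mathbb R^{p+1}$, at most $p+2$ of them already have empty intersection. The last set must be among these, since all the others contain $x$. The remaining sets give a certificate of size at most $p+1$.

Next, let $G'$ consist of the samples of maximum loss at $\theta(G)$. Suppose $x(G')\prec x$. A point close to $x$ on the segment toward $x(G')$ would satisfy the constraints of $G'$ by convexity, and the other constraints by continuity. It would also precede $x$, which is impossible. So $x(G')=x$, and the hardest samples contain a certificate. ∎

## Appendix F. Proofs of the Lemmas

**Proof of Lemma 1.** By (2), $x(P\cup F\cup R)=x$ whenever $R$ avoids $V(x)$. This gives the first inequality.

For the second, write $X(R)=x(P\cup F\cup R)$. Then

$$\big(\nu_{F+y}(I)-\nu_F(I)\big)_+\le\Pr[X(R+y)\in I,\ X(R+y)\ne X(R)].$$

The Mecke identity [22, Theorem 4.1] states that, for measurable $\varphi\ge0$,

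$$n\int_U\mathbb E\,\varphi(y,R+y)\,d\mu(y)=\mathbb E\sum_{y\in R}\varphi(y,R).$$

So $n$ times the integral of the preceding probability equals

$$\mathbb E\big[\mathbf 1\{X(R)\in I\}\cdot\#\{y\in R:X(R-y)\ne X(R)\}\big].$$

Every point counted here belongs to every certificate of $P\cup F\cup R$. There are at most $d$ such points. ∎

**Proof of Lemma 2.** Put $\gamma=\ln((d+1)(\kappa(T+1))^d/\eta)$. Fix $t_1<\dots<t_r$, and set $t_0=0$ and $t_{r+1}=T+1$.

At most $d$ of the periods $(\tau_{l-1},\tau_l]$ contain one of $t_1,\dots,t_r$. They contribute at most $sd$ to the sum. Every other period lies in a *gap* $a\in\{0,\dots,r\}$, meaning that $t_a\le\tau_{l-1}$ and $\tau_l<t_{a+1}$.

Fix $a$, and replace $z_{t_{a+1}},\dots,z_{t_r}$ by constants in the definition of $V$. Then $V$ is determined at time $t_a$. For each period starting at or after $t_a$,

$$\Pr[S_l\cap V=\emptyset\mid\mathcal H_{\tau_{l-1}}]\le1-\alpha_l(V)/s.$$

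The running product of $\mathbf 1\{S_l\cap V=\emptyset\}\,e^{\alpha_l(V)/s}$ over these periods is therefore a nonnegative supermartingale. By Ville's maximal inequality, it exceeds $e^\gamma$ within gap $a$ with probability at most $e^{-\gamma}$.

For each choice of the constants, this event is determined before time $t_{a+1}$. By (3), substituting the actual later samples gives probability at most $\kappa^de^{-\gamma}$.

Take a union bound over at most $(T+1)^d$ index sets and $d+1$ gaps. With probability at least $1-\eta$, whenever $V$ avoids $S_1,\dots,S_l$, the periods up to $l$ in each gap contribute at most $s\gamma$. The total is at most $sd+(d+1)s\gamma$. ∎
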